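# Small Witnesses for Histories That Are Far from Linearizable

Claude

*Autonomous unpublished manuscript*

### Tight Bounds for Unambiguous Queue, Priority Queue and Peek-Free Stack Histories

**Abstract.** A history of a container type can be shown to be non-linearizable by exhibiting a set of values whose operations are already non-linearizable. Such a witness may need arbitrarily many values. We ask whether this can still happen when the history is badly wrong, in the sense that an ε fraction of its n values must be deleted to make it linearizable.

For unambiguous histories of sets, registers, queues, priority queues and stacks without peeks, it cannot. There is always a witness with O(1/ε) values, whatever the length of the history and the number of processes. This is tight for the last three types, and false for container types in general. For unambiguous stack histories with peeks, we prove the weaker bound O(log n/ε).

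We also determine how large an inclusion-minimal witness can be in an unambiguous stack history with p processes. Without peeks, the maximum is exactly 3·2^(p−1) − 1. With peeks, it is at most 4^(p+1). For queues and priority queues with empty operations, no such bound exists even for two processes.

## 1 Introduction

Linearizability [9] is the usual notion of correctness for concurrent data structures, and a *monitor* decides it for one recorded history. Monitoring is NP-complete in general [7]. It becomes tractable for several data types on *unambiguous* histories, in which each value is added only once. Lee and Mathur [10] give log-linear monitors for unambiguous sets, stacks, queues and priority queues. Their *decrease-and-conquer* framework repeatedly deletes a *linearizability-preserving* value, one whose deletion does not change the verdict.

The non-linearizable histories with no such value are the minimal counterexamples, which a developer would like to be shown. This work is about their size. Abdulla et al. [1] showed that a stack history can be non-linearizable although every proper subset of its values is linearizable, and that it can have any number of values. An analysis that examines boundedly many values at a time is therefore incomplete.

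These examples are fragile, since deleting a single value repairs them. The two ways of deleting values, to isolate an error and to remove all errors, suggest the following question.

> *Can every small set of values look correct in a history from which a constant fraction of the values must be deleted to make it correct?*

Consider an unambiguous non-linearizable history with n values. Let γ be the size of its smallest non-linearizable set of values, and δ the least number of values whose deletion makes it linearizable. As our main contribution, **(C1)** *we show that γ·δ = O(n) for sets, registers, queues, priority queues and peek-free stacks.* Failed removals (`empty` operations) are allowed for the last three types, and peeks are allowed for both kinds of queue. So checking all sets of g values has a quantitative guarantee: a history that passes is linearizable after deleting an O(1/g) fraction of its values.

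Stacks are the hardest case. In a priority queue, a fixed order says which values obstruct which. In a stack, the obstructions depend on which values have already been deleted. We handle this with a decomposition lemma for families of intervals (Lemma 5.5). For stacks with peeks, **(C2)** *we show that γ·δ = O(n log n).* We do not know whether the logarithm is necessary.

Finally, we ask how much concurrency a large stack counterexample requires. **(C3)** *With p processes, a minimal counterexample in an unambiguous peek-free stack history has at most 3·2^(p−1) − 1 values, and this bound is attained.* For two processes, for example, five values always suffice and four do not. With peeks, 4^(p+1) values suffice.

## 2 Preliminaries

### 2.1 Histories, Violations and Repairs

**Histories.** We use the definitions and sequential specifications of [10]. A history H is a finite set of completed operations. Each operation o has a process, a method, a value (unless it is an `empty` operation), and times inv(o) < res(o). Operations of one process do not overlap. H is *linearizable* if its operations can be placed at distinct points inside their intervals so that the resulting sequence is legal. H is *unambiguous* if each value is added once and removed at most once.

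All histories in this paper are unambiguous. By moving responses slightly earlier, we assume that no response time equals an invocation time.

**Projections.** Let V be the set of values of H, and let n = |V|. For S ⊆ V, the history H[S] consists of the operations on values in S, together with all `empty` operations. A *container type* has a specification that is closed under projection to values. For such a type, if H[S] is linearizable then so is H[S′] for every S′ ⊆ S. The five types above are containers [10, §3].

**Definition 2.1.** A set S ⊆ V is a *violation* if H[S] is not linearizable. A set R ⊆ V is a *repair* if H[V∖R] is linearizable. For non-linearizable H, we write γ for the least size of a violation and δ for the least size of a repair.

A violation S is inclusion-minimal exactly when no member of S is linearizability-preserving in H[S].

### 2.2 Standardized Histories and Covering

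**Standardization.** Consider a stack, queue or priority queue history in which no single value is a violation. We apply two steps from [10, §4].

1. Fix a time T after all responses. Each value that is never removed gets a removal with interval [T, T+1].
2. Shrink the intervals of each value's operations so that its addition is earliest, and its removal latest, in both invocation and response time.

Both steps treat each value separately and preserve linearizability. They therefore preserve the family of violations.

**Slots.** The timestamps, including T and T+1, cut the time line into bounded *slots*, numbered 1, …, N. An *interval* is a nonempty set of consecutive slots. The *span* of an operation is the interval between its invocation and its response.

The *critical interval* C_v of a value v consists of the slots after its addition responds and before its removal is invoked. It may be empty. If it is not, we write C_v = [c_v, d_v]. In that case the span of the addition ends at c_v − 1, the span of the removal starts at d_v + 1, and every span of v meets or abuts C_v.

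A value v *covers* the slots in C_v. A set of values covers an interval if each slot of the interval is covered by some member. A nonempty set S of stack values is *stuck* if every v ∈ S has an operation whose span is covered by S∖{v}.

The following restates the correctness results of [10, §§3.3–8]. The register case goes back to [7].

**Proposition 2.2 ([10]).** Minimal violations have one value for sets, and at most two for registers. For the other three types, after standardization, S is a violation iff S covers the span of an `empty` operation or the relevant condition below holds.

- *Priority queue.* For some v ∈ S, the members of S of higher priority than v cover the span of a `peek` or `deq` of v.
- *Stack.* S contains a stuck set.
- *Queue.* S contains a directed cycle of the following graph. For u ≠ v, there is an edge u →₁ v if `enq`(u) responds before `enq`(v) is invoked. There is an edge u →₂ v if some `peek` or `deq` of u responds before some `peek` or `deq` of v is invoked.

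In the terminology of [10], a stuck set is one with no potentially bottom value. A potentially front value is one with no incoming edge.

## 3 Violations and Repairs for Container Types

**Theorem 3.1 (C1, C2).** Let H be an unambiguous non-linearizable history with n values.

1. For sets, registers, queues and priority queues, γδ ≤ 12n.
2. For stacks without `peek` operations, γδ ≤ 1500n.
3. For stacks with `peek` operations, γδ ≤ (28 + 16 log₂ n)·n.

Since δ ≤ n, the theorem is immediate when γ ≤ 3. This disposes of sets and registers, and lets us assume that H is standardized. Sections 4 and 5 prove the remaining cases. We have not optimized the constants.

The linear bound cannot be improved, and it does not follow from the container property alone.

**Proposition 3.2.**

1. For queues, priority queues and peek-free stacks, there are arbitrarily large m such that, for every t ≥ 1, some history has n = mt, γ = m and δ = t.
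2. Some container type has arbitrarily large histories with γδ ≥ n²/8.

**Monitoring a sample of the values.** A monitor for a container type may ignore values without ever raising a false alarm. By Theorem 3.1, a sublinear number of randomly chosen values exposes any history that is far from linearizable.

**Corollary 3.3.** In case 1 or 2 of Theorem 3.1, let C be the constant of that case. Suppose δ ≥ εn with ε > 0, and let g = 2C/ε. Put each value in S independently with probability θ = min{1, (4g/(εn))^(1/g)}. Then S is a violation with probability at least 1 − e⁻².

For fixed ε, the expected sample size is O(n^(1−ε/(2C))). On the histories of Proposition 3.2(1), with ε = 1/m, independent sampling needs Ω(n^(1−ε)) values. The proofs are in Appendix A.

## 4 The `queue` and `priority-queue` data structures

### 4.1 Minimal violations

Let one process execute

`enq`(1), `enq`(2), `deq`(1), `enq`(3), `deq`(2), …, `enq`(m), `deq`(m−1), `deq`(m).

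This sequence is legal for a queue, and also for a priority queue in which earlier values have higher priority. Let a second process run one `empty` operation, from just after `enq`(1) responds until just before `deq`(m) is invoked. The m values cover its span, and no proper subset does. So minimal violations can have any size with only two processes.

For queues, `empty` operations are the only source of large minimal violations.

**Lemma 4.1.** If a queue violation covers the span of no `empty` operation, it contains a violation with at most three values.

### 4.2 Repairing queue and priority queue histories

To uncover a span, we choose one of its slots and delete the obstructing values that cover that slot. We look for many candidate slots whose obstructing sets are disjoint. The candidates must work for all priorities at once.

**Marking.** Let V₁ ⊇ V₂ ⊇ … be a finite sequence of sets of values. In round i = 1, 2, …, repeat the following for as long as possible. Find an unmarked slot t such that no member of V_i covers both t and a marked slot. Mark t, and let its *group* G(t) be the set of members of V_i that cover t. A group may be empty.

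**Lemma 4.2.** The groups are pairwise disjoint. After round i:

1. every member of V_i that covers a marked slot t belongs to G(t);
2. every interval with no marked slot is covered by at most two members of V_i.

Marks appear on a line and never disappear, so the following theorem applies to them.

**Theorem 4.3 (Asinowski et al. [2, Theorem 3.1]).** Let finitely many points be inserted on a line one at a time, and let k ≥ 1. The points can be colored with k colors so that, at every moment, any 3k − 2 consecutive points include all colors.

Deleting the groups of the cheapest color gives the next lemma.

**Lemma 4.4.** For sets V ⊇ V₁ ⊇ V₂ ⊇ … and an integer g ≥ 1, there is a set R with |R| ≤ 12n/g and the following property. If V_i∖R covers an interval, then at most g − 2 members of V_i suffice to cover it.

Lemmas 4.1, 4.2 and 4.4 are proved in Appendix B.

*Proof of Theorem 3.1(1).* For a priority queue, list the values v₁, …, v_n in increasing priority, and let V_i = {v_i, …, v_n}. Take R from Lemma 4.4 with g = γ, and suppose that V∖R is a violation. Then V₁∖R covers the span of an `empty` operation, or some V_{i+1}∖R covers the span of a `peek` or `deq` of v_i. At most γ − 2 members of V₁, or respectively of V_{i+1}, cover the same span. Adding v_i in the second case, we obtain a violation with fewer than γ values. This is impossible, so R is a repair.

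For a queue with γ ≥ 4, every violation covers the span of an `empty` operation, by Lemma 4.1. The same argument applies with the single set V₁ = V. ∎

This last argument also applies to stacks:

(∗) *Deleting at most 12n/γ values ensures that the remaining values cover the span of no `empty` operation.*

## 5 The `stack` data structure

By (∗), it remains to deal with stuck sets. Call a stuck set *connected* if its critical intervals are nonempty and their union is an interval. Proofs not given in this section are in Appendix C.

**Lemma 5.1.** Every stuck set contains a connected stuck set.

### 5.1 Minimal violations with p processes

Consider a row of overlapping critical intervals. If its values are linearizable, one of them lies at the bottom of the stack throughout. Its `push` and `pop` then extend past the two ends of the row, which keeps a process busy on both sides of it. The same holds recursively on each side. So each extra process can at most roughly double the length of the row.

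**Theorem 5.2 (C3).** In an unambiguous stack history with p processes, every minimal violation has at most 4^(p+1) values. If the history has no `peek` operations, the bound is 3·2^(p−1) − 1, and this is attained for every p ≥ 1.

### 5.2 Repairing peek-free stack histories

**Overview.** We first express stuck sets as covers of intervals. We then find many ways to uncover each interval, and finally combine them into Ω(γ) repairs with little overlap. Values with empty critical intervals are ignored throughout.

Write [α_v, c_v − 1] and [d_v + 1, β_v] for the spans of `push`(v) and `pop`(v). For an interval J = [A, B], define

Left(A) = {v : α_v ≥ A}, Right(B) = {v : β_v ≤ B}, Act(J) = Left(A) ∪ Right(B).

The set Act(J) of *active* values can only shrink when J shrinks.

**Lemma 5.3.** Every subset of Act(J) that covers J has at least γ members. Conversely, for every stuck set S there is an interval J that is covered by S ∩ Act(J).

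The sets Act(J) depend on two parameters and are not nested, so Lemma 4.4 does not apply. We replace marks by objects that record both parameters.

**Pins.** A *pin* consists of a slot, called its *position*, and an interval containing that slot, called its *range*. It *serves* an interval J if its position lies in J and its range contains J. Distinct pins may have the same position and range.

**Lemma 5.4.** Suppose γ ≥ 70k + 6 for an integer k ≥ 1. There is a finite family of pins, each with a group of values, such that:

1. every interval is served by at least 10k pins;
2. if a pin serves J, its group contains every member of Act(J) that covers its position;
3. every value is in at most five groups.

The next lemma does not mention histories.

**Lemma 5.5.** Suppose that every interval of [1, N] is served by at least 10k pins of a finite family. Then there are k subfamilies such that each serves every interval, and each pin belongs to at most four of them.

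*Proof of Theorem 3.1(2).* We may assume γ > 1500. Let k = ⌊(γ − 6)/70⌋, so that k ≥ (γ − 75)/70 ≥ 0.95γ/70. Apply Lemmas 5.4 and 5.5, and let R_j be the union of the groups of the j-th subfamily.

Every interval J is served by a pin of this subfamily, so Act(J)∖R_j does not cover J. By Lemma 5.3, V∖R_j contains no stuck set.

Each value lies in at most 20 of the sets R_j. One of them therefore has size at most 20n/k < 1474n/γ. Adding the values from (∗) gives a repair of size at most 1500n/γ. ∎

### 5.3 Repairing stack histories with peeks

A `peek` can lie inside the critical interval of its own value, and Lemma 5.3 does not extend to this case. We work with stuck sets directly instead. All connected stuck sets that cover one given slot can be destroyed with O(n/γ) deletions. Recursing on the two sides of that slot costs a logarithmic factor.

**Lemma 5.6.** In any standardized non-linearizable stack history, some set of at most 16n(1 + log₂ n)/γ values meets every stuck set.

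Together with (∗), this proves Theorem 3.1(3).

## 6 Related Work and Discussion

**Linearizability and its monitoring.** Gibbons and Korach [7] gave the pairwise criterion for unambiguous registers. Henzinger, Sezgin and Vafeiadis [8] characterized queue violations by a few patterns. Bouajjani et al. [3, 4] used closure under projection and covering conditions to recognize violations with automata. Their patterns can involve unboundedly many values. We rely on Lee and Mathur [10] for standardization, critical intervals and the criteria of Proposition 2.2.

**Sampling and covering.** Thokair et al. [13] detect data races by sampling executions that are far from race-free. Corollary 3.3 is in the same spirit, but samples values. Inequalities that bound the product of a smallest set and a smallest transversal are known as width–length inequalities [11]. Theorem 3.1 is an approximate, unweighted inequality of this kind.

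Viewing [A, B] as a point in the plane makes Lemma 5.5 a statement about covering a triangle with axis-parallel rectangles. Multiple coverings by arbitrary axis-parallel rectangles need not be decomposable [12]. Our proof uses both the special shape of the rectangles and the hypothesis that *every* interval is served.

### 6.1 Detailed comparison with Abdulla et al. [1]

The closest results we know are in [1, §3.2]. For queues with only enqueues and successful dequeues, every violation there contains one with two values. Lemma 4.1 is a small extension of this fact to peeks. For stacks, their Lemma 3.1 gives minimal violations of every size.

Our results limit that obstruction in two ways. By Theorem 5.2, a minimal stack violation with m values requires Ω(log m) processes, and the bound is exact without peeks. By Theorem 3.1, a peek-free stack history whose violations all have at least m values can be repaired by deleting an O(1/m) fraction of its values. We know of no earlier bound that relates the size of violations to the size of repairs for these types.

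## 7 Conclusions and Future Work

An unambiguous queue, priority queue or peek-free stack history that is far from linearizable always has a small witness, and the optimal dependence on ε is Θ(1/ε). For stacks, the number of processes alone also bounds the size of a witness.

Two gaps remain, both for stacks with peeks. One is the logarithm in Theorem 3.1(3). The other is the distance between 3·2^(p−1) − 1 and 4^(p+1) in Theorem 5.2. It would also be useful to characterize the container types for which γδ = O(n).

## A Proofs from Section 3

*Proof of Proposition 3.2.* (1) Section 4.1 and Appendix C.1 give histories whose m values form a minimal violation, and in which every value is removed. Run t copies one after another, with disjoint values. A set of values is a violation iff it contains all values of some copy. Hence γ = m and δ = t.

A sample of rate θ is a violation here with probability at most tθ^m. Constant success probability thus needs θ = Ω(n^(−1/m)), which is the lower bound stated after Corollary 3.3.

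(2) Consider a pool of positive integers in which any element can be removed. An addition is legal iff the resulting pool has size at most its least element. This condition passes to subsets, so the type is a container.

Add m, …, 3m − 1 sequentially, so that n = 2m. A nonempty set S is a violation iff |S| > min S. Hence γ = m + 1. A non-violation with least element x has at most min{x, 3m − x} ≤ 3m/2 members. Hence δ ≥ m/2. ∎

*Proof of Corollary 3.3.* Repeatedly remove a smallest violation. While fewer than εn/2 values have been removed, every repair of the remaining history has at least εn/2 values. By Theorem 3.1, the next violation then has at most g values.

We obtain at least εn/(2g) disjoint violations. They are sampled independently, each with probability at least θ^g. If θ < 1, all are missed with probability at most exp(−θ^g·εn/(2g)) = e⁻². If θ = 1, then S = V. ∎

## B Proofs from Section 4

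*Proof of Lemma 4.1.* Take a shortest cycle in the violation. Its vertices form a violation, so it suffices to show that its length is at most three.

Each kind of edge u → v is defined by an inequality a(u) < b(v), for suitable functions a and b. As for interval orders [6], vertex-disjoint edges u → v and u′ → v′ of the same kind imply u → v′ or u′ → v. Otherwise a(u) < b(v) ≤ a(u′) < b(v′) ≤ a(u). Either new edge would shorten the cycle, so it has no such pair of edges.

The relation →₁ is also transitive. A shortest cycle of length at least four would therefore have at most one →₁ edge, and hence three consecutive →₂ edges. The first and third of these are vertex-disjoint, a contradiction. ∎

*Proof of Lemma 4.2.* When t is marked, no member of G(t) covers an earlier mark, so the groups are disjoint. Item 1 holds because the sets V_i decrease.

For item 2, let I be an interval with no mark after round i. Each slot of I is covered by a member of V_i that also covers a mark, and therefore covers an end of I. Among the members covering the left end, take one that extends farthest right. Among those covering the right end, take one that extends farthest left. These at most two values cover I. ∎

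*Proof of Lemma 4.4.* If g ≤ 3, take R = V. Otherwise let k = ⌊(g + 5)/9⌋ ≥ 1, so that g ≤ 9k + 3 ≤ 12k. Color the marks by Theorem 4.3. Since the groups are disjoint, for some color the union R of its groups has size at most n/k ≤ 12n/g.

Suppose V_i∖R covers I. By Lemma 4.2(1), after round i there is no mark of that color in I. So I contains m ≤ 3k − 3 marks at that time. Cover each mark with one member of V_i. Cover each of the at most m + 1 remaining pieces of I with two. This uses at most 3m + 2 ≤ 9k − 7 ≤ g − 2 values. ∎

## C Proofs from Section 5

*Proof of Lemma 5.1.* Values with empty critical intervals cover nothing, so discarding them leaves a nonempty stuck set. Take a maximal interval U that this set covers, and the members v with C_v ⊆ U. For each such v, the span covered by the other members meets or abuts C_v. It therefore lies in U, and the members covering it have their critical intervals in U. ∎

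### C.1 Proof of Theorem 5.2

Let K be a minimal violation with |K| ≥ 2, and standardize H[K]. Each slot other than the last lies in at most p spans. A span containing the last slot contains no other slot.

**Chains.** A *chain* is a set of values whose critical intervals have an interval as their union, and in which each member covers a *private* slot that no other member covers. Any inclusion-minimal cover of an interval is a chain. Number the members of a chain 1, …, m so that both c_i and d_i increase. Every run i, …, j of consecutive members is again a chain.

Suppose the run i, …, j is not stuck. Then it has a member x none of whose spans is covered by the others. So the `push` of x contains [c_i − 1, c_x − 1], and its `pop` contains [d_x + 1, d_j + 1]. Call x a *root* of the run.

If a chain has no stuck subset, choose a root and recurse on its two sides. This arranges the chain in a binary tree with two properties:

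- A private slot of y lies in a span of every proper ancestor of y.
- If there are at least 2^h members, some member has at least h proper ancestors.

A chain with no stuck subset therefore has fewer than 2^(p+1) members.

**Violations due to `empty`.** Suppose K has no stuck subset. Then K is a minimal cover of the span of an `empty` operation, and each member has a private slot in that span. So each member has at most p − 1 proper ancestors. This gives |K| < 2^p, which is within both bounds.

Otherwise, by Lemma 5.1 and minimality, K is a connected stuck set with no stuck proper subset. Let U be the interval it covers, and let P ⊆ K be a minimal cover of U. For each v ∈ K, fix a span I_v of v that is covered by K∖{v}. Then I_v ⊆ U.

**Upper bound with peeks.** For v ∈ P, consider the slots of I_v that are private to v in P. They are consecutive and are covered by K∖P. Let Q_v ⊆ K∖P be a minimal cover of them.

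The union of P and all the sets Q_v is stuck. Indeed, for v ∈ P the span I_v is covered by (P∖{v}) ∪ Q_v, and for any other member v it is covered by P. So this union is K.

Each nonempty Q_v is a chain with no stuck subset, and the same is true of P without its last member. Hence |Q_v| < 2^(p+1) and |P| ≤ 2^(p+1). This gives |K| ≤ 4^(p+1).

**Upper bound without peeks.** Now I_v is disjoint from C_v, so P itself is stuck. Thus K = P is a chain 1, …, m. Let x be a root of 1, …, m − 1, and x′ a root of 2, …, m. If x = x′, neither span of x lies in U, which is impossible.

Removing x and x′ leaves at most three runs. Suppose one has at least 2^(p−1) members. In its tree, some member y has at least p − 1 proper ancestors. We find a slot in p + 1 spans.

- If 1 < y < m, take a slot private to y in K. It lies in spans of these ancestors, of x and of x′.
- If y = 1, take c₁ − 1. It lies in the pushes of these ancestors, of y and of x.
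- If y = m, take d_m + 1. It lies in the pops of these ancestors, of y and of x′. It is not the last slot, since the `pop` of x′ also contains d_m.

Each case is a contradiction. Hence m ≤ 3(2^(p−1) − 1) + 2 = 3·2^(p−1) − 1.

**Lower bound.** Let q = 2^(p−1) and m = 3q − 1. Give each i ∈ {1, …, m} a *block* [λ_i, ρ_i]:

- The block of q is [1, m − 1], and the block of 2q is [2, m].
- Any other i has the block [i − 2^e + 1, i + 2^e − 1], where 2^e is the largest power of two dividing i. Here 0 ≤ e ≤ p − 2, and the block contains no multiple of q.

In real time, let `push`(i) run from 10λ_i − 1 to 10i, and let `pop`(i) run from 10i + 13 to 10ρ_i + 14. The critical interval of i runs from 10i to 10i + 13, so only consecutive critical intervals overlap. No block is all of [1, m], so every value has a span inside the union of the critical intervals. The whole set is therefore stuck.

A smaller connected stuck set would be a proper run i, …, j. Every such run lies within the block of one of its members:

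- If the run contains neither q nor 2q, take the member divisible by the largest power of two.
- If it contains q and j < m, take q.
- Otherwise it contains 2q and i > 1, and we take 2q.

Both spans of that member leave the interval covered by the run, so the run is not stuck. The m values thus form a minimal violation.

It remains to count overlapping operations. Pushes are invoked at times 10y − 1, with 1 ≤ y ≤ m. Just after such a time, every open operation belongs to a value i ≠ y − 1 whose block meets {y − 1, y}. Blocks with the same exponent e are disjoint and nonadjacent, so at most (p − 1) + 2 blocks meet this pair. If y ≥ 2, one of them belongs to y − 1. If y = 1, the block of 2q does not meet the pair. In both cases, at most p operations are open.

Pops are invoked at times 10y + 13. Just after such a time, every open operation belongs to a value i ≠ y + 1 whose block meets {y, y + 1}. The same count applies, with the block of q missing the pair when y = m.

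Interval graphs are perfect [5], so the operations can be assigned to p processes. ∎

### C.2 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Let a subset of Act(J) cover J = [A, B], and discard the members that cover no slot of J. The critical intervals of the rest have as their union an interval U ⊇ J. If α_v ≥ A, the `push` of v lies in [A, c_v] ⊆ U and is disjoint from C_v, so the other members cover it. The case β_v ≤ B is symmetric. The set is therefore stuck, and has at least γ members.

Conversely, let J be the interval covered by a connected stuck subset of S. Each of its members has its `push` or `pop` inside J, and so belongs to Act(J). ∎

*Proof of Lemma 5.4.* We make two passes, one for each end of the ranges.

**First pass.** Run the marking procedure of Section 4.2 with V_i = Left(i), for i = 1, …, N. No member of Left(t) covers t, so each slot t is marked in some round l(t) ≤ t. Let G(t) be its group.

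**Second pass.** We turn slots into *posts*, starting with dummy posts 0 and N + 1 that nothing covers. Set l(0) = 0. A *gap* is a pair (a, b) of consecutive posts. Each gap has a designated *low end*, whose l-value is at most l(t) for all a < t < b. Initially the low end is 0.

In rounds B = N, …, 1, repeat the following for as long as possible. Find a slot u that is not a post, such that no member of Right(B) covers both u and a post. Let (a, b) be its gap, and suppose that a is the low end. The other case is the mirror image.

- Let u′ minimize l over [u, b − 1]. Make u and u′ posts; they may coincide.
- The gap (a, u) gets low end a. The other new gaps get low end u′. This preserves the property of low ends.
- For each new post t, set r(t) = B, and let G′(t) be the set of members of Right(B) that cover t.

No member of Right(t) covers t, so every slot becomes a post, with r(t) ≥ t. By the argument for Lemma 4.2(2), after round B every interval with no post is covered by at most two members of Right(B).

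**Each value v is in at most four sets G′(t).** Only the initial rounds, in which v ∈ Right(B), matter. The first step that creates a post in C_v creates at most two. In every later step of these rounds, u ∉ C_v.

Suppose such a later step has low end a and creates a post u′ ∈ C_v. Then C_v contains u′ and an older post, but not u. So b was the leftmost post in C_v. After the step, the gap immediately left of the leftmost post of C_v is (u, u′), and its low end is on the right.

Any subsequent step of these rounds in this gap creates posts only to the left of C_v, and leaves u′ as the low end of the gap next to it. So at most one later step with its low end on the left adds a post to C_v. The same holds for the mirror case, which gives at most four posts in total.

**The pins.** For each slot t, take a pin with position t, range [l(t), r(t)] and group G(t) ∪ G′(t). Also, for each interval J that Act(J) does not cover, take 10k pins with range J and empty groups, positioned at a slot of J that Act(J) does not cover.

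Item 3 follows from the count above and Lemma 4.2. Item 2 holds because Left(A) and Right(B) shrink when [A, B] shrinks.

For item 1, it remains to consider an interval J = [A, B] that Act(J) covers. Let m be the number of slots t ∈ J with l(t) ≤ A and r(t) ≥ B. Their pins serve J. Removing these slots leaves at most m + 1 intervals. Let I be one of them, and consider the posts present after round B.

If I has no post, two members of Right(B) cover it. Otherwise, every post in I has l-value greater than A. By the property of low ends, so does every slot from the first post of I to the last. Those slots are unmarked after round A of the first pass, so two members of Left(A) cover them. The two remaining pieces of I contain no post, so four members of Right(B) cover them.

Thus J is covered by at most m + 6(m + 1) members of Act(J). Lemma 5.3 gives 7m + 6 ≥ γ, and hence m ≥ 10k. ∎

### C.3 Proof of Lemma 5.5

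We give colors from {1, …, k} to pins, allowing several colors per pin. Write pos(x) for the position of a pin x.

**The procedure.** We process *cells* recursively, starting with [1, N]. In a cell X = [a, b], we select an *anchor* s ∈ X and perform a sweep. We then recurse on [a, s − 1] and [s + 1, b], if they are nonempty.

The sweep starts with J = X, and continues while J = [A, B] contains s. If at least 5k pins serving J have positions in [A, s], it makes a *left step*:

> For each color j, check whether some pin with position in [A, s] serves J and has received color j in a left step. If not, choose the rightmost *available* pin that has its position in [A, s] and serves J, and give it color j. After all colors are treated, increase A by one.

Otherwise, at least 5k pins serving J have positions in [s, B]. The sweep then makes the mirror-image *right step*, which decreases B.

Each pin has two tokens for left steps, one *long* and one *short*. Choosing it in a left step of X spends the long token if its range contains b, and the short token otherwise. The pin is *available* if that token is unspent. Right steps use two separate tokens in the same way. So no pin receives more than four colors.

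The first left choice of each color in a cell is called *opening*, and so is the first right choice. Consider the opening choices that were made in proper ancestors of X and have positions in X. The anchor s is a median of these positions, counted with multiplicity. It is arbitrary if there are none.

By induction, there are at most 2k such choices. A child inherits at most half of them. It gains at most k more from X, since left choices lie at or before s and right choices at or after s.

**Every color serves every interval.** An interval J′ lies in some cell whose anchor s belongs to J′. Consider the last interval J = [A, B] in that sweep that contains J′. If the step at J is a left step, then [A, s] ⊆ J′ ⊆ J. After this step, each color has a pin in [A, s] that serves J, and hence J′. A right step is symmetric.

It remains to prove that an available pin always exists. Consider a choice to be made in a left step at J = [A, B], in the cell X = [a, b] with anchor s. Assume that all earlier choices succeeded. Call a pin a *candidate* if it serves J and has its position in [A, s]. We show that fewer than 5k candidates are unavailable.

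**Earlier choices move to the right.** Fix a color j. Consider the left choices of color j so far that have position at most s, and that were made in X or in an ancestor whose anchor exceeds b. List them chronologically as x₁, x₂, …. Let x_h be chosen at the interval [A_h, B_h], with anchor s_h. Then s_h ≥ s and B₁ ≥ B₂ ≥ …. We claim that

pos(x_h) < A_{h+1} ≤ pos(x_{h+1}).  (†)

The second inequality is immediate. Suppose the first fails, so that A_{h+1} ≤ pos(x_h). We find a pin y that received color j in a left step before x_{h+1} did, whose position is in [A_{h+1}, s] and whose range contains [A_{h+1}, B_h]. Such a pin would have made the choice of x_{h+1} unnecessary.

- If A_h ≤ A_{h+1}, take y = x_h.
- Otherwise, A_{h+1} < A_h. The slot A_{h+1} lies in the cell in which x_h was chosen, so that sweep made an earlier left step with left end A_{h+1}. After that step, some pin y of color j had its position in [A_{h+1}, s_h] and a range containing [A_{h+1}, B_h]. Since x_h was still chosen, pos(y) < A_h ≤ s.

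This proves (†).

**Counting unavailable candidates.** First consider candidates chosen in left steps of X itself. There is at most one for each color, because the first would have made any later one unnecessary. There is none for the color now being treated. This gives at most k − 1.

Next, suppose a candidate was chosen in a left step of a proper ancestor. The anchor of that ancestor exceeds b and lies in the range of the pin, so the range contains b. The pin is therefore unavailable in X only if its long token is spent. It remains to count the candidates whose long token was spent in a proper ancestor.

Each such choice appears on the list of its color, with position at least A. On each list, set aside the first two choices with position at least A. This sets aside at most 2k choices.

Let x_h be a remaining choice that spent the long token of a candidate. We claim that it is opening. Otherwise, an earlier left choice of the same color was made in the same cell. Its position is less than A_h, since x_h would otherwise be unnecessary. So it is on the list, and therefore x_{h−1} was chosen in the same cell as x_h.

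The range of x_h contains A, because x_h serves J. It also contains the right end of that cell, because the token spent was long. By (†),

A ≤ pos(x_{h−2}) < A_{h−1} ≤ pos(x_{h−1}) < pos(x_h) ≤ s_h.

So when x_{h−1} was chosen, x_h served [A_{h−1}, B_{h−1}], was available, and lay farther right. This contradicts the rule of the left step, and proves the claim.

There are at most 2k opening choices from proper ancestors with positions in X. The number of unavailable candidates is thus at most (k − 1) + 2k + 2k < 5k. Right steps are symmetric. ∎

### C.4 Proof of Lemma 5.6

We first apply the standard greedy algorithm for multiple covers by intervals.

**Lemma C.1.** Let S be a connected stuck set. There are m ≥ γ slots t₁ ≤ … ≤ t_m and nonempty sets G₁, …, G_m ⊆ S such that:

1. t_i is covered by all members of G_i, and by at most one other member of S;
2. for every slot q, at most four indices i have a member of G_i that covers q.

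*Proof.* Start with Z = ∅. Call a slot *deficient* if fewer than two members of Z cover it and some member of S∖Z covers it. At step i, let t_i be the leftmost deficient slot, and let G_i be the set of members of S∖Z that cover it. Add to Z a member v_i of G_i that extends farthest right. Stop when no slot is deficient. Item 1 is immediate.

At the end, a slot covered by S is covered by Z, and a slot covered twice by S is covered twice by Z. So for v ∈ Z, every slot covered by S∖{v} is covered by Z∖{v}. Thus Z is stuck, and m = |Z| ≥ γ.

For item 2, take indices i < j < h whose sets each contain a value covering q.

- If t_h ≤ q, then v_i and v_j both reach q, and so both cover t_h.
- If q < t_i, some member of G_h covers [q, t_h], and so belongs to G_i and G_j. Again v_i and v_j both cover t_h.

In either case t_h would not be deficient at step h. So at most two such indices have t_i ≤ q, and at most two have t_i > q. ∎

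*Proof of Lemma 5.6.* Let k = ⌈γ/8⌉. We build sets R₁, …, R_k, each of which meets every connected stuck set.

**Cells.** Start with the cell [1, N]. If a cell contains no nonempty critical interval, stop. Otherwise, let its anchor s be a median of the left ends of the critical intervals it contains, and recurse on the two sides of s. Each nonempty critical interval lies in at most 1 + log₂ n cells. The interval covered by a connected stuck set lies in some cell and contains that cell's anchor.

**The sweep.** Fix a cell X with anchor s. For J ⊆ X, let S(J) be the union of all connected stuck sets that cover s and have their critical intervals inside J. If S(J) is nonempty, it is itself a connected stuck set.

Start with J = X. We create colored marks. A mark of this sweep is *live* while it lies in J. It is on the *left side* if its slot is at most s, and on the *right side* otherwise. While S(J) ≠ ∅, do one of the following.

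- If one side has k live marks, remove the end slot of J on that side.
- Otherwise, there are at most 2k − 2 live marks. Apply Lemma C.1 to S(J). Since 4(2k − 2) < γ, some G_i has no member that covers a live mark. Mark t_i with a color j that no live mark on its side has. Add to R_j all members of S(J) that cover t_i, and *charge* the members of G_i.

**Cost.** A mark adds at most |G_i| + 1 ≤ 2|G_i| values. Each value is charged at most once in a sweep. While its mark is live, it is excluded from the chosen sets G_i. Afterwards, its critical interval is no longer inside J. Hence

|R₁| + … + |R_k| ≤ 2n(1 + log₂ n).

**Correctness.** Let K be a connected stuck set that covers exactly the interval U, where s ∈ U ⊆ X. As long as U ⊆ J, we have K ⊆ S(J), so the sweep continues. Consider the step that first removes a slot of U from J. All k live marks on that side lie in U, and they have distinct colors. Each was created while K ⊆ S(J), so each put a member of K into the set of its color. Thus every R_j meets K.

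By Lemma 5.1, every R_j meets every stuck set. The smallest has size at most 2n(1 + log₂ n)/k ≤ 16n(1 + log₂ n)/γ. ∎
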